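# Exact Asymptotics of the Reconstruction Error of Kernel PCA in Large Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the reconstruction error of empirical kernel PCA in the interpolation space norms $[\mathcal H]^s$, $0\le s\le1$, up to a factor $1+o(1)$ when $n\asymp d^\gamma$. The result holds for every $\gamma>0$ and every number of components $\ell\le n$. It covers inner product kernels on the sphere, with uniform or non-uniform data, and the Gaussian kernel with strongly log-concave data. Once all components of degree at most $q$ are retained, the optimal rate was known to be attained for $\gamma\ge 2q$. We show that it is attained if and only if $\gamma\ge q+(1-s)/2$. On the sphere, no orthogonal projection built from $n$ kernel sections can lower this threshold. A data-driven rescaling of the empirical eigenfunctions does remove it, and attains the optimal error, with the optimal constant, whenever $\ell=o(n)$.

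## 1 Introduction

Principal component analysis (PCA) replaces a random vector by its projection onto $\ell$ leading eigenvectors of the covariance. Kernel PCA (Schölkopf et al., 1998) does the same for the feature vector $k(X,\cdot)$ in a reproducing kernel Hilbert space (RKHS) $\mathcal H$. The eigenfunctions must be estimated from $n$ samples, so one asks how the resulting reconstruction error $\widehat R_\ell$ compares with the optimal error $R_\ell$.

Anonymous (n.d.), cited below as [An], studied this question in the norms $[\mathcal H]^s$. Their large dimensional result (Theorem 3.8 there) concerns inner product kernels and uniform data on $\mathbb S^{d-1}$, with $n\asymp d^\gamma$ and $\gamma>1$. Let $r_q$ be the number of spherical harmonics of degree at most $q$. If $r_q\le\ell<r_{q+1}$, $r_{q+1}-\ell\asymp d^{q+1}$ and $\gamma\ge2q$, they obtain
$$\widehat R_\ell\asymp R_\ell\asymp d^{-(q+1)(1-s)}.$$
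Thus about $d^{2q}$ samples are used to estimate about $d^q$ components. How many samples are really needed? What is the error exactly? Is the symmetry of the sphere essential? We answer these three questions.

### 1.1 Related Works

**Reconstruction error of PCA and kernel PCA.** For $s=1$, Blanchard et al. (2007), Reiß & Wahl (2020), Milbradt & Wahl (2019) and El Hanchi et al. (2025) prove excess risk bounds and oracle inequalities. The sharpest of these use sub-Gaussian or eigengap assumptions. Weaker norms appear in Rudi et al. (2013), Sriperumbudur & Sterge (2022) and [An]. We use their comparison of regularized covariance operators, in its two-sided form.

**Kernel methods in large dimensions.** The high-degree part of a kernel matrix acts as a ridge (El Karoui, 2010; Ghorbani et al., 2021; Mei et al., 2022). On the sphere, a Marchenko–Pastur law appears at integer $\gamma$ (Misiakiewicz, 2022). Both ideas underlie our analysis, as does the quadratic form approach to universality of Bai & Zhou (2008) and Yaskov (2016).

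The closest quantitative results concern regression. For $\ell=n$, the kernel PCA projection is minimum norm interpolation. Zhang et al. (2024) found the order of its bias on the sphere for non-integer $\gamma$, and their exponents at source condition $1-s$ agree with ours. Misiakiewicz & Saeed (2024) give sharp equivalents for ridge regression. Lu et al. (2026) give risk orders for analytic spectral filters, and treat ridge regression on general domains under conditions related to our Assumption 3.3 together with hypercontractivity. These results do not cover truncation at a given rank.

**Other ideas used here.** Correcting the shrinkage of principal component scores goes back at least to Lee et al. (2010), Abrahamsen & Hansen (2011) and Yata & Aoshima (2012). Our rescaling is of this type, and what is new is its optimality for the reconstruction error. The trace–rank argument in our lower bound comes from Vybíral (2020) and Hinrichs et al. (2022). Cohen-Steiner & de Vitis (2019) applied Poincaré inequalities to spectra of radial kernels.

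### 1.2 Our Contributions

**Exact error in large dimensions.** Theorem 3.5 gives a deterministic equivalent of $\widehat R_\ell$, uniformly in $\ell\le n$. It yields the threshold $\gamma=q+(1-s)/2$ (Corollary 3.7). We verify its hypotheses for distributions that have no symmetry and no explicit Mercer decomposition (Proposition 3.4).

**A barrier and a way around it.** On the sphere, the rate of empirical kernel PCA cannot be improved by projecting onto any subspace spanned by $n$ kernel sections (Theorem 3.8). Rescaled kernel PCA, which is not a projection, attains $(1+o(1))R_\ell$ (Theorem 3.9).

Table 1: Comparison with [An].

| | [An] | This paper |
|---|---|---|
| Precision in large dimensions | up to constants | $1+o(1)$ |
| Range | $\gamma\ge2q$, $r_{q+1}-\ell\asymp d^{q+1}$ | all $\gamma>0$, all $\ell\le n$ |
| Condition for the rate $d^{-(q+1)(1-s)}$ | $\gamma\ge 2q$, sufficient | $\gamma\ge q+\frac{1-s}2$, necessary and sufficient |
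| Data | uniform on the sphere | also non-uniform and log-concave |
| Hypothesis $\widehat\lambda_{\ell+1}\lesssim\lambda_{\ell+1}$ in the general bound | assumed | not needed |

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. Throughout, $s\in[0,1]$ is fixed and $\theta=1-s$. Constants in $\lesssim$ and $\asymp$ do not depend on $d$, $n$ or $\ell$, and these relations are required only for large $d$ (or large $n$).

### 2.1 Reproducing Kernel Hilbert Space

Let $\mathcal H$ be a separable RKHS with a bounded continuous kernel, normalized so that $k(x,x)\le1$. Put $\Phi(x)=k(x,\cdot)$. For $X\sim P$, let
$$\Sigma=\mathbb E\,\Phi(X)\otimes\Phi(X)=\sum_j\lambda_j\,\phi_j\otimes\phi_j,\qquad\lambda_1\ge\lambda_2\ge\dots>0 .$$
We assume that $\Sigma$ has infinite rank. We discard its null space, which is almost surely orthogonal to $\Phi(X)$. Matrix entries $A_{ij}$ of operators refer to the orthonormal basis $(\phi_j)$, and $\Pi_\ell$ projects onto the span of $\phi_1,\dots,\phi_\ell$.

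### 2.2 Kernel Principal Component Analysis

Given i.i.d. samples $X_1,\dots,X_n$, let $K=(k(X_i,X_j))_{ij}$ and $\widehat\Sigma=n^{-1}\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Let $(\widehat\lambda_a,v_a)$ be the orthonormal eigenpairs of $K/n$ in decreasing order. For $\widehat\lambda_a>0$, the corresponding unit eigenfunction of $\widehat\Sigma$ is
$$\widehat\phi_a=(n\widehat\lambda_a)^{-1/2}\sum_iv_{a,i}\Phi(X_i).$$
We complete these by null vectors of $\widehat\Sigma$ if needed. Put $\widehat\Pi_\ell=\sum_{a\le\ell}\widehat\phi_a\otimes\widehat\phi_a$ and $Q_\ell=I-\widehat\Pi_\ell$.

### 2.3 Reconstruction Error with the Interpolation Space Norm

For $f\in\mathcal H$, the interpolation space norm is $\|f\|_{[\mathcal H]^s}=\|\Sigma^{\theta/2}f\|_{\mathcal H}$. The reconstruction error of an operator $T$ is
$$\mathcal R_s(T)=\mathbb E_X\|\Phi(X)-T\Phi(X)\|^2_{[\mathcal H]^s}=\|\Sigma^{\theta/2}(I-T)\Sigma^{1/2}\|_2^2 .\tag{1}$$
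By the Eckart–Young theorem applied to $\Sigma^{1-s/2}$, every $T$ of rank at most $\ell$ satisfies
$$\mathcal R_s(T)\ge R_\ell:=\sum_{j>\ell}\lambda_j^{2-s}=\mathcal R_s(\Pi_\ell).\tag{2}$$
For projections this is Theorem 2.5 of [An]. We write $\widehat R_\ell=\mathcal R_s(\widehat\Pi_\ell)$.

## 3 Main Results

All proofs are in Appendix A.

### 3.1 Reconstruction Error of the Empirical Kernel PCA

We start with a bound for arbitrary bounded kernels.

**Proposition 3.1.** *Let $0<t\le\lambda_1$, $0<\epsilon\le1/4$ and $r=\#\{j:\lambda_j\ge t\}$. With probability at least $1-16t^{-1}e^{-nt\epsilon^2/3}$, for all $\ell\le n$,*
$$R_\ell\le\widehat R_\ell\le(1+6\epsilon)^3R_{\ell\wedge r}+13\,r\,t^{2-s}.$$

For $t=\lambda_{\ell+1}$, the right side is at most a constant times $t^{2-s}\sum_j\lambda_j/(\lambda_j+t)$. Up to constants this is Proposition 3.1 of [An], without their assumption (C) on $\widehat\lambda_{\ell+1}$.

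### 3.2 Kernel PCA under Polynomial Eigenvalue Decay

**Corollary 3.2.** *Suppose $\lambda_j\asymp j^{-\beta}$ with $\beta>1$. If $\ell\geq1$ and $n/(\ell^\beta\log n)\to\infty$, then $\widehat R_\ell/R_\ell\to1$ in probability.*

Corollary 3.4 of [An] bounds this ratio by a constant when $n\gtrsim\ell^{2\beta}$.

### 3.3 Kernel PCA in the Large Dimensional Setting

Now let $(k,P)$ depend on $d$. Let $n\asymp d^\gamma$ with $\gamma>0$, and put $p=\lfloor\gamma\rfloor$.

**Assumption 3.3.** For each fixed $m\ge0$ there is an integer $r_m\asymp d^m$ for which (a) and (b) hold. In addition, (c) holds.

(a) $\lambda_{r_m}\gtrsim d^{-m}$ and $\lambda_{r_m+1}\lesssim d^{-m-1}$.

(b) $\operatorname{Var}\langle\Phi(X),A\Phi(X)\rangle\lesssim1/d$ for $A=I$, and uniformly over $A=\Pi_{r_m}A\Pi_{r_m}$ with $\|A\|\le1$.

(c) For some constant $c_0>0$, $\mathbb P(K\succeq c_0I)\to1$.

**Proposition 3.4.** *Assumption 3.3 holds for every $\gamma>0$ in the following cases, where $0<c\le C$ are constants.*

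*(i) $P$ is uniform on $\mathbb S^{d-1}$ and $k(x,y)=\sum_ja_j\langle x,y\rangle^j$, with fixed $a_j>0$ and $\sum_ja_j\le1$.*

*(ii) $k(x,y)=e^{-|x-y|^2/2}$ and $P$ has a density $e^{-V}$ on $\mathbb R^d$, where $V\in C^2$ and $cd\,I\preceq\nabla^2V\preceq Cd\,I$.*

*(iii) The kernel is as in (i) or (ii), and $P$ has a density with values in $[c,C]$ with respect to the distribution there.*

Case (i) is the setting of [An]. Case (ii) includes $N(0,\Gamma/d)$ whenever the spectrum of $\Gamma$ is bounded away from $0$ and $\infty$.

The deterministic equivalent involves the self-induced ridge
$$\tau=\frac1n\sum_{j>r_p}\lambda_j .$$
If $\gamma$ is not an integer, define, for every $\ell$,
$$\mathcal E_\ell=\mathcal E=\tau^2\sum_{j\le r_p}\lambda_j^{-s}.\tag{3}$$

If $\gamma=p$ is an integer, let $\mathcal I=\{r_{p-1}+1,\dots,r_p\}$, $N=|\mathcal I|$ and $\Lambda_0=\operatorname{diag}(\lambda_j)_{j\in\mathcal I}$. Let $Z$ be an $n\times N$ matrix with independent $N(0,\Lambda_0)$ rows, and let $(\sigma_a,w_a)$ be the eigenpairs of $Z^{\mathsf T}Z/n$ in decreasing order. Put $F(A)=\operatorname{tr}(A\Lambda_0A\Lambda_0^\theta)$ if $s<1$, and $F(A)=\operatorname{tr}(A\Lambda_0)$ if $s=1$. Define
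$$S_\ell=\sum_{1\le a\le(\ell-r_{p-1})\wedge N}\frac{\sigma_a}{\sigma_a+\tau}\,w_aw_a^{\mathsf T},\qquad\mathcal E_\ell=\mathbb EF(I-S_\ell)-\sum_{j\in\mathcal I,\,j>\ell}\lambda_j^{2-s}.\tag{4}$$
In both cases $\mathcal E_\ell$ depends on $(k,P)$ only through the eigenvalues. Our main result is the following.

**Theorem 3.5.** *Under Assumption 3.3, for every $\gamma>0$ and $s\in[0,1]$,*
$$\max_{1\le\ell\le n}\left|\frac{\widehat R_\ell}{R_\ell+\mathcal E_\ell}-1\right|\longrightarrow0\quad\text{in probability as }d\to\infty .$$
*Moreover, $R_\ell+\mathcal E_\ell\asymp R_\ell+d^{\,p(1+s)-2\gamma}$ uniformly in $\ell\le n$.*

**Remark 3.6.** In case (i), the degree $j$ eigenvalue is $\mu_j\sim j!\,a_jd^{-j}$, with multiplicity $N_j\sim d^j/j!$ (see Appendix A.3). For non-integer $\gamma$, (3) becomes
$$\mathcal E\sim\frac{(\sum_{j>p}a_j)^2}{(p!)^{1+s}a_p^s}\cdot\frac{d^{\,p(1+s)}}{n^2}.$$
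For integer $\gamma$, we have $\Lambda_0=\mu_pI$, and (4) and Lemma B.3 give
$$\mathcal E_\ell=N_p\mu_p^{2-s}\left[\int_0^{1\wedge(\ell/N_p)}\Big(\frac{\tau}{\tau+\mu_pw(v)}\Big)^{b}dv+o(1)\right].$$
Here $w$ is the decreasing quantile function of the Marchenko–Pastur law with mean $1$ and ratio $N_p/n$. The exponent is $b=2$ for $s<1$ and $b=1$ for $s=1$.

**Corollary 3.7.** *Under Assumption 3.3, fix $q\ge0$ and let $r_q\le\ell\le n$ with $r_{q+1}-\ell\asymp d^{q+1}$. With probability tending to one,*
$$\widehat R_\ell\asymp d^{-(q+1)(1-s)}+d^{\,q(1+s)-2\gamma}.$$
*In particular, $\widehat R_\ell\asymp R_\ell$ if and only if $\gamma\ge q+(1-s)/2$.*

For example, with the $L_2$ norm, $n\gtrsim d^{q+1/2}$ samples are necessary and sufficient. The next theorem shows that the loss below the threshold is not caused by random sampling. It applies to Nyström kernel PCA with any rule for choosing $n$ landmarks on the sphere.

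**Theorem 3.8.** *Consider case (i), or its variant in (iii). For any $z_1,\dots,z_n\in\mathbb S^{d-1}$ and any orthogonal projection $\Pi$ of rank at most $\ell$ with range in $\operatorname{span}\{\Phi(z_i)\}$,*
$$\mathcal R_s(\Pi)\gtrsim R_\ell+d^{\,p(1+s)-2\gamma}.$$

The loss arises because the projection shrinks the leading coordinates of $\Phi(X)$. To undo this, let $\widehat\tau=\widehat\lambda_{\lceil n/2\rceil}$ be the median empirical eigenvalue, let $\widehat r=\#\{a:\widehat\lambda_a\ge(\log n)^2/n\}$, and put
$$\widetilde\Pi_\ell=\sum_{a\le\ell\wedge\widehat r}\frac{\widehat\lambda_a}{\widehat\lambda_a-\widehat\tau}\,\widehat\phi_a\otimes\widehat\phi_a .$$
This operator has rank at most $\ell$ and requires no knowledge of $P$, $\gamma$ or $s$.

**Theorem 3.9.** *Under Assumption 3.3, for every $\gamma>0$, every $s\in[0,1]$ and every sequence $\ell=o(n)$, we have $\mathcal R_s(\widetilde\Pi_\ell)/R_\ell\to1$ in probability.*

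For $\ell=r_q$ and $q<\gamma<q+(1-s)/2$, rescaling therefore reduces the error by the polynomial factor $d^{2q+1-s-2\gamma}$.

## 4 Conclusion

We found the first order asymptotics of the reconstruction error of kernel PCA for all polynomial sample sizes and all ranks. This gives the exact sample size at which kernel PCA attains the optimal rate, and a rescaling that needs only $n\gg\ell$. Our limit theorems come without convergence rates. They also require separated spectral blocks, so strongly anisotropic data remain open, as does the best correction when $\ell\asymp n$.

## A Proofs of Main Results

For self-adjoint $A$, put
$$L(A)=\operatorname{tr}(A\Sigma A\Sigma^\theta)=\sum_{i,j}\lambda_i^\theta\lambda_jA_{ij}^2,$$
so that $\mathcal R_s(T)=L(I-T)$ for self-adjoint $T$. Given a cut $r$, write $L=L_{hh}+L_{ht}+L_{tt}$, according to whether two, one or none of the indices $i,j$ are at most $r$.

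### A.1 Proof of Proposition 3.1

The lower bound is (2). On the event $\Omega$ of Lemma A.2 we have
$$(1-\epsilon)(\Sigma+t)\preceq\widehat\Sigma+t\preceq(1+\epsilon)(\Sigma+t),\qquad|\widehat\lambda_j-\lambda_j|\le\epsilon(\lambda_j+t).\tag{5}$$
The second relation follows from the first by the min–max principle. In particular $\widehat\lambda_r\ge\lambda_r/2$, so $r\le n$.

Put $\nu_a=(1+6\epsilon)\max(\lambda_a,t)$. A unit vector $f$ in the range of $Q_{a-1}$ satisfies $\langle f,(\Sigma+t)f\rangle\le\frac{1+\epsilon}{1-\epsilon}(\lambda_a+t)$. Together with Jensen's inequality, this gives
$$\|Q_{a-1}\Sigma Q_{a-1}\|\le\nu_a,\qquad\|Q_{a-1}\Sigma^\theta Q_{a-1}\|\le\nu_a^\theta.\tag{6}$$
For $\ell\ge r$ we have $\nu_{\ell+1}\le2.5t$, so Lemma A.1 gives $\widehat R_\ell\le R_r+13rt^{2-s}$.

Now let $a\le r$ and $f=\widehat\phi_a$. Since $Q_{a-1}=Q_a+f\otimes f$,
$$\widehat R_{a-1}-\widehat R_a=\langle f,\Sigma f\rangle\langle f,\Sigma^\theta f\rangle+2\langle Q_a\Sigma f,Q_a\Sigma^\theta f\rangle .$$
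By (6), the first term is at most $\nu_a^{2-s}$, and $\|Q_a\Sigma^\theta f\|\le\nu_a^\theta$. Since $Q_a\widehat\Sigma f=0$,
$$\|Q_a\Sigma f\|=\|Q_a(\Sigma-\widehat\Sigma)f\|\le\epsilon(\nu_a+t)\le2\epsilon\nu_a.$$
The increment is therefore at most $(1+4\epsilon)\nu_a^{2-s}\le(1+6\epsilon)^3\lambda_a^{2-s}$. Summing over $a$ gives
$$\widehat R_\ell\le\widehat R_r+(1+6\epsilon)^3(R_\ell-R_r),\qquad\ell\le r,\tag{7}$$
which completes the proof. ∎

#### A.1.1 Technical results for the proof of Proposition 3.1

**Lemma A.1.** *Let $A$ be self-adjoint with $\|A\|\le1$, and put $\nu(A)=\||A|^{1/2}\Sigma|A|^{1/2}\|$. For any cut $r$,*
$$L_{tt}(A)\le R_r,\qquad L_{ht}(A)\le2\lambda_{r+1}^\theta\min\{1,r\nu(A)\},\qquad(L_{hh}+L_{ht})(A)\le2r\,\nu(A)^{2-s}.$$

*Proof.* The first bound follows from Young's inequality $\lambda_i^\theta\lambda_j\le(\theta\lambda_i^{1+\theta}+\lambda_j^{1+\theta})/(1+\theta)$ and from $\sum_jA_{ij}^2\le1$.

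For $i\le r<j$ we have $\lambda_i^\theta\lambda_j\le\lambda_i\lambda_j^\theta\le\lambda_i\lambda_{r+1}^\theta$. Hence $L_{ht}\le2\lambda_{r+1}^\theta\sum_{i\le r}\lambda_i\|A\phi_i\|^2$. Each summand is at most $\min\{\lambda_i,\nu(A)\}$, which gives the second bound.

Finally, $\langle g,\Sigma^\theta g\rangle\le\langle g,\Sigma g\rangle^\theta$ whenever $\|g\|\le1$. So $\|\Sigma^{\theta/2}|A|^{1/2}\|^2\le\nu(A)^\theta$, and therefore $\|\Sigma^{\theta/2}A\Sigma^{1/2}\|^2\le\nu(A)^{2-s}$. This bounds the squared norm of each of the first $r$ rows and the first $r$ columns of $\Sigma^{\theta/2}A\Sigma^{1/2}$. ∎

**Lemma A.2.** *For $t,\epsilon$ as in Proposition 3.1, the event*
$$\Omega=\{\|(\Sigma+t)^{-1/2}(\widehat\Sigma-\Sigma)(\Sigma+t)^{-1/2}\|\le\epsilon\}$$
*has probability at least $1-16t^{-1}e^{-nt\epsilon^2/3}$.*

*Proof.* The claim is trivial unless $nt\epsilon^2>8$. The operator is a sum of $n$ independent centered terms of norm at most $1/(nt)$. Its variance is dominated by $B=(nt)^{-1}\Sigma(\Sigma+t)^{-1}$, where $\|B\|\le1/(nt)$ and $\operatorname{tr}B/\|B\|\le2/t$. Apply Lemma B.1 to the compression onto $\phi_1,\dots,\phi_m$, and let $m\to\infty$. ∎

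### A.2 Proof of Corollary 3.2

Put $\omega=n/(\ell^\beta\log n)$, $t=\ell^{-\beta}\omega^{-1/2}$ and $\epsilon=\omega^{-1/8}$. Then $nt\epsilon^2=\omega^{1/4}\log n$ and $1/t\le n$, so the probability in Proposition 3.1 tends to one. Also $r\asymp t^{-1/\beta}\gg\ell$, and $rt^{2-s}=o(\ell^{1-(2-s)\beta})=o(R_\ell)$. ∎

### A.3 Proof of Proposition 3.4

**Case (i).** Let $G_j$ be the Gegenbauer polynomials for $\mathbb S^{d-1}$, normalized by $G_j(1)=1$. They satisfy $|G_j|\le1$ on $[-1,1]$ and
$$uG_j(u)=\frac{j+d-2}{2j+d-2}G_{j+1}(u)+\frac{j}{2j+d-2}G_{j-1}(u).\tag{8}$$
We have $k(x,y)=\sum_jb_jG_j(\langle x,y\rangle)$ with $b_j=\mu_jN_j$. Here $N_j\sim d^j/j!$ is the dimension of the degree $j$ harmonics, and it is nondecreasing in $j$.

By (8), each power $u^j$ is a convex combination of Gegenbauer polynomials, in which the weight of $G_j$ tends to $1$. So $\liminf_d b_j\ge a_j$. Since $\sum b_j=\sum a_j$, it follows that $b_j\to a_j$. Also $\mu_j\le1/N_{m+1}$ for $j>m$. This proves (a) with $r_m=\sum_{j\le m}N_j$.

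For (b), the function $k(x,x)$ is constant. Markov's inequality $|G_j'|\le j^2$ gives
$$\|\Pi_{r_m}(\Phi(x)-\Phi(y))\|^2=2\sum_{j\le m}b_j\big(1-G_j(\langle x,y\rangle)\big)\le m^2|x-y|^2 .$$
The quadratic forms in (b) are thus $2m$-Lipschitz, and Lemma B.2 applies.

For (c), fix an integer $j>2\gamma$ and put $M=(\langle X_i,X_{i'}\rangle^j)_{ii'}$. The Schur product theorem gives $K\succeq a_jM$. The matrix $M$ has unit diagonal. Its off-diagonal part has expected squared Hilbert–Schmidt norm at most $n^2\mathbb E\langle X_1,X_2\rangle^{2j}\lesssim n^2d^{-j}\to0$.

**Case (ii).** By translation we may assume $\mathbb EX=0$. Lemma B.2 gives $\mathbb E|X|^2\le1/c$ and $\mathbb Ee^{2|X|^2}\lesssim1$. Expanding $e^{\langle x,y\rangle}$ shows that $\mathcal H$ consists of the functions $f=e^{-|x|^2/2}g$, with $g$ entire, for which
$$\|f\|_{\mathcal H}^2=\sum_j|\nabla^jg(0)|^2/j!<\infty.$$
Here $|\cdot|$ is the Euclidean norm of a tensor. Put $r_m=\binom{d+m}{m}$.

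*Upper bound in (a).* Taylor's formula and Cauchy–Schwarz give
$$|\nabla^jg(x)|^2\le\|f\|^2_{\mathcal H}\sum_i\frac{(j+i)!}{(i!)^2}|x|^{2i}\le2^jj!\,e^{2|x|^2}\|f\|_{\mathcal H}^2 .$$
Impose the $r_m$ linear conditions $\mathbb E\partial^\alpha g=0$, $|\alpha|\le m$. Then $m+1$ applications of the Poincaré inequality yield
$$\mathbb Ef^2\le\mathbb Eg^2\le(cd)^{-m-1}\mathbb E|\nabla^{m+1}g|^2\lesssim d^{-m-1}\|f\|_{\mathcal H}^2 .$$
By min–max, $\lambda_{r_m+1}\lesssim d^{-m-1}$.

*Lower bound in (a).* Every polynomial $g$ of degree at most $m$ satisfies the Bernstein–Markov type inequality
$$\mathbb E|\nabla g|^2\le mCd\,\mathbb Eg^2 .\tag{9}$$
This is clear for $m=0$. For $m\ge1$, let $\mathcal Lg=\operatorname{tr}\nabla^2g-\langle\nabla V,\nabla g\rangle$. The integrated Bochner formula and the induction hypothesis, applied to each $\partial_ig$, give
$$\mathbb E(\mathcal Lg)^2=\mathbb E|\nabla^2g|^2+\mathbb E\langle\nabla g,\nabla^2V\nabla g\rangle\le mCd\,\mathbb E|\nabla g|^2.$$
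Now (9) follows from $\mathbb E|\nabla g|^2=-\mathbb E\,g\mathcal Lg$ and Cauchy–Schwarz. The integrations by parts are valid because $\nabla V$ grows linearly and $P$ has Gaussian tails.

Let $\mathbb Eg^2=1$. Taylor's formula around $X$, Cauchy–Schwarz and (9) give
$$|\nabla^jg(0)|\le\sum_{i\le m-j}\frac{\mathbb E\big[|\nabla^{j+i}g(X)|\,|X|^i\big]}{i!}\lesssim d^{m/2}.$$
Hence $\|f\|_{\mathcal H}^2\lesssim d^m$. Jensen's inequality for the probability measure $g^2dP$, followed by Cauchy–Schwarz and Lemma B.2, gives $\mathbb Ef^2\ge\exp(-\mathbb Eg^2|X|^2)\gtrsim1$. These functions $f$ span a space of dimension $r_m$, so $\lambda_{r_m}\gtrsim d^{-m}$.

*Parts (b) and (c).* Since $\|\Phi(x)-\Phi(y)\|\le|x-y|$, the quadratic forms in (b) are $2$-Lipschitz, and the Poincaré inequality applies.

By (9) for linear $g$, we have $\mathbb E|X|^2\ge1/C$. Concentration and a union bound then show that all $|X_i|\asymp1$ with probability tending to one. Concentration of linear functions also gives $\mathbb E\langle X_1,X_2\rangle^{2j}\lesssim d^{-j}$. With $M$ as in case (i) and $D=\operatorname{diag}(e^{-|X_i|^2/2})$, we have $K\succeq DMD/j!$. So (c) follows as before.

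**Case (iii).** Mark objects of the new distribution with a prime. Since $c\Sigma\preceq\Sigma'\preceq C\Sigma$, part (a) holds with the same $r_m$. The proofs of (c) used only expectations involving one or two samples, and these change by bounded factors.

For (b), put $\Pi=\Pi_{r_m}$ and $\Pi'=\Pi'_{r_m}$. Write $\Pi'-\Pi=\Pi'(I-\Pi)-(I-\Pi')\Pi$. Since $\Pi\Sigma\Pi\preceq\Sigma\preceq\Sigma'/c$ and both projections have rank $r_m$,
$$\mathbb E\|(\Pi'-\Pi)\Phi(X)\|^2\le2r_m\lambda_{r_m+1}+2r_m\lambda'_{r_m+1}/c\lesssim1/d .$$
So for $\|A\|\le1$, the forms $\langle\Pi'\Phi,A\Pi'\Phi\rangle$ and $\langle\Pi\Phi,A\Pi\Phi\rangle$ differ by $O(d^{-1/2})$ in $L_2$. Now use $\operatorname{Var}'\le C\operatorname{Var}$. ∎

### A.4 Proof of Theorem 3.5 and Corollary 3.7

Take $t=(\log n)^2/n$ and $\epsilon=(\log n)^{-1/4}$. We work on $\Omega\cap\{K\succeq c_0I\}$, whose probability tends to one. The cut $r=\#\{j:\lambda_j\ge t\}$ equals $r_p$ for non-integer $\gamma$, and $r_{p-1}$ for integer $\gamma$.

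By (a), $\lambda_j\asymp d^{-m}$ for $r_{m-1}<j\le r_m$, where $r_{-1}=0$. Together with $\operatorname{tr}\Sigma\le1$, this gives
$$\frac t{\lambda_r}\to0,\quad rt\to0,\quad n\lambda_{r+1}\lesssim1,\quad\tau\asymp\frac1n,\quad R_r\asymp\lambda_{r+1}^\theta .\tag{10}$$
By (5), $\widehat\lambda_r\ge\lambda_r/2$ and $\widehat\lambda_{r+1}=o(t)$.

Put $k_>(x,y)=\sum_{j>r_p}\phi_j(x)\phi_j(y)$ and $\Lambda=\operatorname{diag}(\lambda_j)_{j\le r_p}$. Let $Y$ be the $n\times r_p$ matrix with entries $\phi_j(X_i)/\sqrt{n\lambda_j}$. Then
$$K/n=Y\Lambda Y^{\mathsf T}+\tau I+\Delta,\qquad\Delta=n^{-1}\big(k_>(X_i,X_{i'})\big)_{ii'}-\tau I.\tag{11}$$

**Non-integer $\gamma$.** Here $n\lambda_{r+1}\to0$ and $\mathcal E\asymp\tau^2r\lambda_r^{-s}\asymp d^{p(1+s)-2\gamma}$. Since $R_r-R_n\le n\lambda_{r+1}^{2-s}=o(R_r)$, we may replace $R_\ell$ by $R_{\ell\wedge r}$. Write
$$\mathsf h(A)=\Lambda^{1/2}(A_{ij})_{i,j\le r}\Lambda^{1/2},\qquad\text{so that}\qquad L_{hh}(A)=\|\Lambda^{-s/2}\mathsf h(A)\|_2^2.$$

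*Upper bound.* Uniformly in $r\le\ell\le n$, Lemma A.4(ii) gives $L_{hh}(Q_\ell)=(1+o_P(1))\mathcal E$. Lemma A.1 and (6) give $L_{ht}(Q_\ell)\le5rt\lambda_{r+1}^\theta=o(R_r)$ and $L_{tt}(Q_\ell)\le R_r$. Using (7) for $\ell<r$, we obtain $\widehat R_\ell\le(1+o_P(1))(R_{\ell\wedge r}+\mathcal E)$ uniformly in $\ell\le n$.

*Lower bound.* Put $\alpha=1-s/2$ and $A^\sharp=\Sigma^{\alpha/2}A\Sigma^{\alpha/2}$. We have $\lambda_i^\theta\lambda_j+\lambda_i\lambda_j^\theta\ge2(\lambda_i\lambda_j)^\alpha$. Also $Q_\ell=Q_n+(\widehat\Pi_n-\widehat\Pi_\ell)$ is a sum of two positive operators. Therefore
$$\widehat R_\ell\ge\|Q_\ell^\sharp\|_2^2\ge\|Q_n^\sharp\|_2^2+\|\widehat\Pi_n^\sharp-\widehat\Pi_\ell^\sharp\|_2^2 .$$
In the first term, keep only the diagonal entries. By Lemma A.4(ii), those with $j\le r$ contribute $\sum_{j\le r}\lambda_j^{-s}\mathsf h(Q_n)_{jj}^2=(1+o_P(1))\mathcal E$. Since $\operatorname{tr}\widehat\Pi_n=n$, the others contribute at least $R_r-2n\lambda_{r+1}^{2-s}=(1-o(1))R_r$.

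In the second term, keep only the leading $r\times r$ block. By (6), $\|\mathsf h(Q_n)\|\le2.5t$. So this block of $\widehat\Pi_n^\sharp$ dominates $(1-2.5t/\lambda_r)\Lambda^\alpha$. As $\widehat\Pi_\ell^\sharp$ has rank at most $\ell$, the Eckart–Young theorem bounds the second term below by $(1-o(1))(R_{\ell\wedge r}-R_r)$. Adding the three contributions proves the lower bound.

**Integer $\gamma=p$.** Here $N\asymp n$, $r=o(n)$, $R_r\asymp d^{-p\theta}$ and $rt^{2-s}=o(d^{-p\theta})$.

*Step 1: the order of $\mathcal E_\ell$.* We have $\tau(Z^{\mathsf T}Z/n+\tau)^{-1}\preceq I-S_\ell\preceq I$ and $\mathbb E\sum_a\sigma_a\le1$. By Jensen's inequality,
$$N\lambda_{r_p}^{2-s}\Big(\frac{\tau}{\tau+1/N}\Big)^2\le\mathbb EF(I-S_\ell)\le N\lambda_{r+1}^{2-s}.$$
Both sides are of order $d^{-p\theta}$. The sum subtracted in (4) is part of $R_\ell$ and is $O(d^{-p\theta})$. Hence $R_\ell+\mathcal E_\ell\asymp R_\ell+d^{-p\theta}$, as claimed.

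*Step 2: reduction to the block $\mathcal I$.* For $\ell\le r$ we have $\mathcal E_\ell=0$, and Proposition 3.1 gives the result. Let $\ell\ge r$, and write $[A]$ for the $\mathcal I\times\mathcal I$ block of $A$. Uniformly in $\ell$,
$$\widehat R_\ell=F(I-[\widehat\Pi_\ell])+R_{\ell\vee r_p}+o(d^{-p\theta}).$$
For $s<1$, this follows from Lemma A.1 with the cuts $r$ and $r_p$. The entries outside the block contribute $O(rt^{2-s}+\lambda_{r_p+1}^\theta)$, and $R_{\ell\vee r_p}\le\lambda_{r_p+1}^\theta$.

For $s=1$, use $\widehat R_\ell=\sum_j\lambda_j(Q_\ell)_{jj}$. The indices $j\le r$ contribute $O(rt)$. The indices $j>r_p$ contribute $R_{\ell\vee r_p}+O(n\lambda_{r_p+1})$.

It remains to prove, uniformly in $\ell$, that
$$F(I-[\widehat\Pi_\ell])-\mathbb EF(I-S_\ell)=o_P(d^{-p\theta}).\tag{12}$$
For symmetric contractions $A,A'$,
$$|F(A)-F(A')|\lesssim d^{-p\theta}\|A-A'\|_1/n.\tag{13}$$
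Increasing $\ell$ by one changes $[\widehat\Pi_\ell]$ and $S_\ell$ by at most $1$ in trace norm. By a finite grid in $\ell/n$, it therefore suffices to prove (12) for each deterministic sequence $\ell$. Passing to subsequences, we may assume that $\ell/n\to x$, that $n\tau\to\rho>0$, and that $N/n$ and the spectral distribution of $n\Lambda_0$ converge.

*Step 3: the spectrum of $K$.* Let $U=(\phi_j(X_i))_{i\le n,\,j\in\mathcal I}$. By Lemma B.3, the spectral distribution of $ZZ^{\mathsf T}$ converges to a law $\pi$ with no atom in $(0,\infty)$. By Lemma A.5, so does that of $UU^{\mathsf T}$.

Call a random matrix *negligible* if, for each $\delta>0$, only $o_P(n)$ of its singular values exceed $\delta$. This property is preserved by sums and by multiplication with matrices of bounded norm. It is also preserved by multiplication with $U$ or $U^{\mathsf T}$, because $\|U\|_2^2\le n$ allows at most $n/M^2$ singular values above any level $M$. A negligible matrix of bounded norm has trace norm $o_P(n)$.

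By (11), Lemma A.3 and $r=o(n)$, the matrix $K-UU^{\mathsf T}-\rho I$ is negligible. Hence $h(K)-h(UU^{\mathsf T}+\rho I)$ is negligible for every $h\in C[0,\infty]$. For $h(u)=(u+z)^{-1}$ with $z>0$, this is the resolvent identity. These functions and the constants span a dense subspace of $C[0,\infty]$, by partial fractions and the Stone–Weierstrass theorem. In particular, the spectral distribution of $K-\rho I$ converges to $\pi$.

*Step 4: smoothing the cut-off.* Let $\omega$ be the decreasing quantile function of $\pi$. It is strictly decreasing wherever it is positive. So for each $\delta>0$ there is a continuous nondecreasing $\chi:\mathbb R\to[0,1]$, vanishing on $(-\infty,0]$, with
$$\int_0^1\big|\mathbf 1\{v\le x\}-\chi(\omega(v))\big|\frac{\omega(v)}{\omega(v)+\rho}\,dv\le\delta .\tag{14}$$
The coordinates $j>r_p$ of $\widehat\phi_a$ have squared norm $(\tau+v_a^{\mathsf T}\Delta v_a)/\widehat\lambda_a$. By (c) and Lemma A.3,
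$$\sum_a|v_a^{\mathsf T}\Delta v_a|/\widehat\lambda_a\lesssim n^{3/2}\|\Delta\|_2=o_P(n).$$
It follows that
$$\big\|[\widehat\Pi_\ell]-[\chi(n\widehat\Sigma-\rho)]\big\|_1\le\sum_{a\le n}\big|\mathbf 1\{a\le\ell\}-\chi(n\widehat\lambda_a-\rho)\big|\,\Big|1-\frac\tau{\widehat\lambda_a}\Big|+o_P(n).$$
The summands are bounded. By convergence of quantile functions and (14), the right side is at most $(\delta+o_P(1))n$. In the same way, with $f(u)=\chi(u)u/(u+\rho)$,
$$\mathbb E\|S_\ell-f(Z^{\mathsf T}Z)\|_1\le(\delta+o(1))n.$$

Next, with $h(u)=\chi(u-\rho)/u$ and $h(0)=0$,
$$[\chi(n\widehat\Sigma-\rho)]=U^{\mathsf T}h(K)U,\qquad f(U^{\mathsf T}U)=U^{\mathsf T}h(UU^{\mathsf T}+\rho I)U .$$
Both matrices are contractions, and their difference is negligible by Step 3. So the difference has trace norm $o_P(n)$. Finally, Lemma A.5 with $A=n\Lambda_0$ and $B=(n\Lambda_0)^\theta$ gives
$$F(I-f(U^{\mathsf T}U))-\mathbb EF(I-f(Z^{\mathsf T}Z))=o_P(d^{-p\theta}).$$
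Combining these estimates through (13) and letting $\delta\to0$ proves (12), and hence the theorem.

**Corollary 3.7.** The hypotheses give $R_\ell\asymp d^{-(q+1)\theta}$ and $q\le p$. For $q=p$, the stated rate is that of Theorem 3.5. For $q<p$,
$$d^{q(1+s)-2\gamma}\le d^{p(1+s)-2\gamma}\le d^{-p\theta}\le d^{-(q+1)\theta},$$
so the rate holds again. The ratio of its second term to its first is $d^{2q+1-s-2\gamma}$, which gives the threshold. ∎

#### A.4.1 Technical results for the proof of Theorem 3.5

**Lemma A.3.** *We have $\mathbb E\|\Delta\|_2^2\lesssim\lambda_{r_p+1}$ and $\mathbb E\|\Delta Y\|_2^2\lesssim r_p\lambda_{r_p+1}/n$.*

*Proof.* The variable $k_>(X,X)$ has mean $n\tau$. By (b), its variance is $O(1/d)=O(n\lambda_{r_p+1})$. For each $y$, we have $\mathbb Ek_>(X,y)^2=\sum_{j>r_p}\lambda_j\phi_j(y)^2\le\lambda_{r_p+1}$. Summing over the entries of $\Delta$ gives the first bound.

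Let $e(x)=(\phi_j(x)/\sqrt{\lambda_j})_{j\le r_p}$. Then $\mathbb E|e(X)|^2=r_p$ and $|e(x)|^2\le1/\lambda_{r_p}\lesssim r_p$. Row $i$ of $n^{3/2}\Delta Y$ is
$$\big(k_>(X_i,X_i)-n\tau\big)e(X_i)+\sum_{i'\ne i}k_>(X_i,X_{i'})e(X_{i'}).$$
Given $X_i$, the terms of the last sum are independent and centered, because the $\phi_j$ are orthogonal in $L_2(P)$. The row therefore has expected squared norm $O(r_p/d+nr_p\lambda_{r_p+1})$. Summing over $i$ gives the second bound. ∎

**Lemma A.4.** *Let $\gamma$ be non-integer and put $\xi=\|\Delta Y\|_2$. For $0\le z\le2/n$, let $T_z=\sum_{a\le r}\frac{\widehat\lambda_a}{\widehat\lambda_a-z}\widehat\phi_a\otimes\widehat\phi_a$.*

*(i) On $\Omega$, uniformly in $z$,*
$$\|\mathsf h(I-T_z)-(\tau-z)I\|_2\le O(\xi)+o(1)|\tau-z|\sqrt r .$$

*(ii) We have $\max_{r\le\ell\le n}\|\mathsf h(Q_\ell)-\tau I\|_2=o_P(\tau\sqrt r)$.*

*Proof.* For matrices, $o(1)$ refers to the operator norm. By (5), $W=Y^{\mathsf T}Y=I+o(1)$. The positive matrix $\Delta+\tau I$ has the same norm as $(I-\Pi_r)\widehat\Sigma(I-\Pi_r)$, so $\|\Delta\|\le t$.

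Let $V_1=(v_a)_{a\le r}$ and $V_2=(v_a)_{a>r}$, with diagonal eigenvalue matrices $D_1$ and $D_2$. Put $M_i=\Lambda Y^{\mathsf T}V_i$. The formula for $\widehat\phi_a$ gives
$$\mathsf h(T_z)=M_1(D_1-z)^{-1}M_1^{\mathsf T},\qquad\mathsf h(\widehat\Pi_n-\widehat\Pi_r)=M_2D_2^{-1}M_2^{\mathsf T}.$$
Multiplying (11) by $Y^{\mathsf T}$ on the left and by $V_i$ on the right gives
$$WM_i+Y^{\mathsf T}\Delta V_i=Y^{\mathsf T}V_i(D_i-\tau)=\Lambda^{-1}M_i(D_i-\tau).\tag{15}$$

Take $i=2$. Since $\|\Lambda^{-1}\|\,\|D_2-\tau\|\le t/\lambda_r\to0$, the right side can be absorbed into the left. This gives $\|M_2\|_2\lesssim\xi$ and $\|M_2\|\lesssim t$. In particular, $Y^{\mathsf T}V_2=\Lambda^{-1}M_2=o(1)$.

Take $i=1$, and put $J=M_1(D_1-\tau)^{-1}$. Then (15) reads
$$WJ=Y^{\mathsf T}V_1-Y^{\mathsf T}\Delta V_1(D_1-\tau)^{-1}.$$
The last term has norm $O(t/\lambda_r)$. Hence $JJ^{\mathsf T}=W-Y^{\mathsf T}V_2V_2^{\mathsf T}Y+o(1)=I+o(1)$.

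Multiply the display by $M_1^{\mathsf T}$ on the right, and use $Y^{\mathsf T}V_1M_1^{\mathsf T}+Y^{\mathsf T}V_2M_2^{\mathsf T}=W\Lambda$. We obtain
$$W(JM_1^{\mathsf T}-\Lambda)=-Y^{\mathsf T}V_2M_2^{\mathsf T}-Y^{\mathsf T}\Delta V_1J^{\mathsf T}.$$
Thus $\|JM_1^{\mathsf T}-\Lambda\|_2\lesssim\xi$. Part (i) now follows from the identity
$$\mathsf h(I-T_z)=\Lambda-JM_1^{\mathsf T}+(\tau-z)\,J(D_1-\tau)(D_1-z)^{-1}J^{\mathsf T},$$
in which the matrix multiplying $\tau-z$ is $I+o(1)$.

For (ii), Lemma A.3 gives $\xi^2=o_P(r\tau^2)$. So (i) with $z=0$ settles the case $\ell=r$. For $\ell>r$, put $B=\mathsf h(Q_r)-\mathsf h(Q_\ell)$. Then $0\preceq B\preceq\mathsf h(Q_r)$. By (c), $\operatorname{tr}B\le\|M_2\|_2^2/\widehat\lambda_n\lesssim n\xi^2=o_P(r\tau)$. Consequently
$$\|B\|_2^2\le\operatorname{tr}\big(B\,\mathsf h(Q_r)\big)\le\tau\operatorname{tr}B+\|B\|_2\,\|\mathsf h(Q_r)-\tau I\|_2,$$
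and $\|B\|_2=o_P(\tau\sqrt r)$ uniformly in $\ell$. ∎

**Lemma A.5.** *Let $\gamma$ be an integer, let $f,g\in C[0,\infty]$, and let $A,B$ be deterministic $N\times N$ matrices of bounded norm. Put $\Theta(M)=\operatorname{tr}(Af(M)Bg(M))$. Then $\Theta(U^{\mathsf T}U)-\mathbb E\Theta(Z^{\mathsf T}Z)=o_P(n)$.*

*Proof.* By the density argument in Step 3, we may assume that each of $f,g$ is constant or of the form $(\cdot+z)^{-1}$ with $z>0$. For $M\succeq0$ and $G=(M+z)^{-1}$,
$$(M+uu^{\mathsf T}+z)^{-1}-G=-\frac{Guu^{\mathsf T}G}{1+u^{\mathsf T}Gu}.$$
This matrix has rank at most one and norm at most $1/z$. So $\Theta(M+uu^{\mathsf T})-\Theta(M)$ is bounded by a constant. It is also a fixed rational function, with denominators at least $1$, of finitely many quadratic forms $u^{\mathsf T}Cu$. The matrices $C$ have bounded norm and do not depend on $u$.

If $u$ is a row of $U$ or of $Z$, each such form has mean $\operatorname{tr}(C\Lambda_0)=O(1)$. Its variance is $O(1/d)$: for $U$ this is (b), and for $Z$ the variance is at most $2\|C\|^2\operatorname{tr}\Lambda_0^2$. The expected increments for the two kinds of rows therefore differ by $o(1)$, uniformly in $M$.

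Replacing the rows one at a time gives $\mathbb E\Theta(U^{\mathsf T}U)-\mathbb E\Theta(Z^{\mathsf T}Z)=o(n)$. Since the increments are bounded, the Efron–Stein inequality gives $\operatorname{Var}\Theta(U^{\mathsf T}U)=O(n)$. ∎

### A.5 Proof of Theorem 3.8

If $\Sigma'\succeq c\Sigma$, then $\Sigma'^\theta\succeq c^\theta\Sigma^\theta$ by the Löwner–Heinz inequality, so $\mathcal R'_s\ge c^{2-s}\mathcal R_s$. We may therefore take $P$ uniform.

Let $\psi_1,\dots,\psi_{N_p}$ be the orthonormal eigenfunctions of degree $p$, and put
$$S=\sum_a\|\psi_a-\Pi\psi_a\|^2=\sum_a\langle\psi_a,(I-\Pi)\psi_a\rangle.$$
Keeping only these diagonal entries in $L$ and applying Cauchy–Schwarz gives $\mathcal R_s(\Pi)\ge\mu_p^{2-s}S^2/N_p$. Since $\mu_p^{2-s}N_p^3/n^2\asymp d^{p(1+s)-2\gamma}$, and in view of (2), it suffices to show $S\gtrsim N_p^2/n$. As $N_p\lesssim n$, we may assume $S\le N_p/4$.

Write $\Pi\psi_a=\sum_ic_{ia}\Phi(z_i)$ and $c_i=(c_{ia})_a$. Put $y_i=(\psi_a(z_i))_a/\sqrt{b_p}$. By the addition formula, $\langle y_i,y_{i'}\rangle=G_p(\langle z_i,z_{i'}\rangle)$. Define
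$$M=\sum_iy_ic_i^{\mathsf T},\qquad\Gamma[h]=\sum_{i,i'}h(\langle z_i,z_{i'}\rangle)\langle c_i,c_{i'}\rangle .$$
Then $\Gamma[G_j]\ge0$ for all $j$, and $\Gamma[G_p]=\|M\|_2^2$. Splitting by degree,
$$S=\|I-\sqrt{b_p}\,M\|_2^2+\sum_{j\ne p}b_j\Gamma[G_j].\tag{16}$$
From $S\le N_p/4$ we get $\sqrt{b_p}\operatorname{tr}M\ge N_p/2$ and $b_p\|M\|_2^2\le9N_p/4$.

The matrix $\sum_i(z_i\otimes y_i)(z_i\otimes c_i)^{\mathsf T}$ has rank at most $n$, trace $\operatorname{tr}M$, and squared Hilbert–Schmidt norm $\Gamma[u^2G_p]$. Hence $\Gamma[u^2G_p]\ge(\operatorname{tr}M)^2/n$.

By two applications of (8), $u^2G_p$ is a convex combination of $G_{p+2}$, $G_p$ and $G_{p-2}$, in which $G_p$ has weight $O(1/d)$. Terms with a negative index are omitted. Therefore
$$\Gamma[G_{p+2}]+\Gamma[G_{p-2}]\ge\frac{N_p^2}{4b_pn}-O\Big(\frac{N_p}d\Big)\gtrsim\frac{N_p^2}n,$$
where we used $n=o(dN_p)$. Since $b_{p\pm2}\to a_{p\pm2}>0$, (16) completes the proof. ∎

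### A.6 Proof of Theorem 3.9

We keep the notation and the event of Appendix A.4, and define $T_z$ as in Lemma A.4 for every $\gamma$. By (5) and (10), $\widehat r=r$. Also $\widehat\tau\le2/n$, because $\operatorname{tr}\widehat\Sigma\le1$.

Put $A=I-T_{\widehat\tau}$ and $L'=L_{hh}+L_{ht}$. The operator $A$ has eigenvalue $-\widehat\tau/(\widehat\lambda_a-\widehat\tau)=o(1)$ on $\widehat\phi_a$ for $a\le r$, and equals the identity on the range of $Q_r$. By (5),
$$\nu(A)\le\tfrac43\big\||A|(\widehat\Sigma+t)\big\|\lesssim t .$$

We first show that $L'(A)=o_P(R_r)$. For integer $\gamma$, Lemma A.1 gives $L'(A)\lesssim rt^{2-s}=o(R_r)$.

For non-integer $\gamma$, Lemma A.1 gives $L_{ht}(A)\lesssim rt\lambda_{r+1}^\theta=o(R_r)$. Let $m=\lceil n/2\rceil$. By (11) and Weyl's inequalities, $\widehat\tau-\tau$ lies between the $m$-th and the $(m-r)$-th largest eigenvalues of $\Delta$. Since $r\le n/4$, this gives $(\widehat\tau-\tau)^2\le4\|\Delta\|_2^2/n$. Lemmas A.3 and A.4(i) then yield
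$$L_{hh}(A)\lesssim\lambda_r^{-s}\big(\xi^2+r(\widehat\tau-\tau)^2\big)=O_P\Big(\frac rn\,\lambda_r^{-s}\lambda_{r+1}\Big)=o_P(R_r).$$

Now write $I-\widetilde\Pi_\ell=A+B$, where $B=\sum_{\ell<a\le r}\frac{\widehat\lambda_a}{\widehat\lambda_a-\widehat\tau}\widehat\phi_a\otimes\widehat\phi_a$. By (6) and min–max, for $u\in\{1,\theta\}$ the $j$-th eigenvalue of $B^{1/2}\Sigma^uB^{1/2}$ is at most $\|B\|\,\nu_{\ell+j}^u$. It vanishes for $j>r-\ell$. Von Neumann's trace inequality gives
$$L(B)\le(1+o(1))(R_{\ell\wedge r}-R_r).$$
Since $\sqrt{L'}$ is a seminorm and $\|A+B\|\le1$, Lemma A.1 gives
$$\mathcal R_s(\widetilde\Pi_\ell)\le R_r+\Big(\sqrt{L'(A)}+\sqrt{L(B)}\Big)^2\le(1+o_P(1))R_{\ell\wedge r}.$$
Finally, $R_{\ell\wedge r}-R_\ell\le\ell\lambda_{r+1}^{2-s}=o(R_r)$, by (10) and $\ell=o(n)$. The matching lower bound is (2). ∎

## B Auxiliary Results

**Lemma B.1** (Tropp, 2015, Theorem 7.7.1, applied to both signs). *Let $S$ be a sum of independent centered symmetric random matrices of norm at most $b$, and let $\mathbb ES^2\preceq B$. For $u\ge\|B\|^{1/2}+b/3$,*
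$$\mathbb P(\|S\|\ge u)\le8\,\frac{\operatorname{tr}B}{\|B\|}\exp\Big(-\frac{u^2/2}{\|B\|+bu/3}\Big).$$

**Lemma B.2** (Bakry et al., 2014, for (i) and (ii); Carbery & Wright, 2001, for (iii)).

*(i) Under the uniform law on $\mathbb S^{d-1}$, $\operatorname{Var}f\le\mathbb E|\nabla f|^2/(d-1)$.*

*(ii) Under a density $e^{-V}$ with $\nabla^2V\succeq\kappa I$, $\kappa>0$, we have $\operatorname{Var}f\le\mathbb E|\nabla f|^2/\kappa$. Every $1$-Lipschitz $f$ satisfies $\mathbb P(|f-\mathbb Ef|\ge u)\le2e^{-\kappa u^2/2}$.*

*(iii) Under any log-concave law, polynomials $g$ of degree at most $m$ satisfy $\|g\|_{L_4}\le C_m\|g\|_{L_2}$, where $C_m$ depends only on $m$.*

**Lemma B.3** (Marchenko & Pastur, 1967; Silverstein & Choi, 1995). *Let $Z$ be an $n\times N$ matrix with independent $N(0,T/n)$ rows, and let $N/n\to y\in(0,\infty)$. Suppose that the spectrum of $T$ stays in a compact subset of $(0,\infty)$ and that its distribution converges. Then the spectral distribution of $ZZ^{\mathsf T}$ converges weakly, in probability, to a deterministic law with no atom in $(0,\infty)$. If $T=I$, the spectral distribution of $Z^{\mathsf T}Z$ converges to the Marchenko–Pastur law with mean $1$ and ratio $y$.*
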